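\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Iterated logarithm bounds for sequential testing via a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Basu and Proksch monitor the number of rejections in a stream of independent level-$\alpha$ tests with a time-uniform threshold of iterated logarithm type. We prove their bound by comparing a first crossing at time $t$ with the same event under one biased coin, chosen for that time. The resulting probabilities telescope, up to an error that is bounded by the Cauchy--Schwarz inequality. No martingale theory, mixing distribution or union bound over epochs is used. The theorem in their main text is obtained exactly as stated. Their general theorem is obtained as stated whenever $\alpha\geq0.15$ or its tuning parameter $k$ is at least $0.05$. Without any restriction it is false, as we show by counterexamples. In the remaining cases we prove it after raising the lower limit for one constant by less than five percent.
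\end{abstract}
\maketitle
\pagestyle{plain}

\section{Introduction}

Data from wearable sensors are often tested as they arrive. In a long stream some tests reject by chance, so an alarm based on the number of rejections needs a threshold that is valid at all times simultaneously. By the law of the iterated logarithm (LIL), the best possible order of such a threshold for the centred count is $\sqrt{t\log\log t}$. In their study of fatigue in runners, \citet{BP} give an explicit threshold of this order. Their derivation adapts that of \citet{B14}. It takes five lemmas and uses exponential supermartingales, optional stopping, a preliminary law of large numbers, an estimate of a mixture integral and conditioning on two auxiliary events.

\textbf{Contributions:} We give a proof which (i) rests on one telescoping sum, (ii) uses only likelihood ratios of finitely many coin tosses and the Cauchy--Schwarz inequality, and (iii) keeps the threshold and the starting time unchanged. We also show that (iv) the general theorem of \citet{BP} cannot be proved on its entire printed parameter range, because it fails for some small values of $\alpha$ and $k$. Our version therefore has a corrected condition on the constant $\kappa$. Section~\ref{sec:properties} says precisely how the two conditions differ.

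Sections~\ref{sec:model} and~\ref{sec:prelim} fix the notation and review earlier methods. The results are stated in Section~\ref{sec:results}, and the Appendix contains complete proofs.

\section{Basic model assumptions}\label{sec:model}

Let $\Phi_i\in\{0,1\}$ be the outcome of the $i$-th local test, where $1$ means rejection. Under the overall null hypothesis, whose law we denote by $\PP$, the $\Phi_i$ are independent and $\PP(\Phi_i=1)=\alpha\in(0,1/2]$. The monitored statistic is
\[
M_t=\sum_{i=1}^t\Phi_i-\alpha t,\qquad t=1,2,\ldots
\]
All logarithms are natural.

\section{Mathematical Preliminaries}\label{sec:prelim}

\begin{definition}(Tilted laws)
For $\lambda\geq0$, let $\PP_\lambda$ be the law under which the $\Phi_i$ are independent with success probability $p_\lambda=\alpha e^\lambda/(1-\alpha+\alpha e^\lambda)$. Put
\[
\psi(\lambda)=\log(1-\alpha+\alpha e^\lambda)-\alpha\lambda .
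\]
\end{definition}

\begin{remark}\label{rem:tilt}
Two facts follow by direct calculation.
\begin{itemize}
\item[(a)] Each outcome of the first $t$ tests is $\exp(\lambda M_t-t\psi(\lambda))$ times as likely under $\PP_\lambda$ as under $\PP$.
\item[(b)] We have $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=p_\lambda(1-p_\lambda)$. Under $\PP_\lambda$, the statistic $M_t$ has mean $t\psi'(\lambda)$ and variance $t\psi''(\lambda)$.
\end{itemize}
\end{remark}

\subsection{Related literature}
The shortest proofs of finite-time LIL bounds that we know combine the maximal inequality of \citet{Ville} with one of two constructions.

\subsubsection{Mixtures}
The likelihood ratios can be averaged over a distribution on $\lambda$, and the average then bounded from below on the threshold. This is the method of \citet{RS}, \citet{B14} and \citet{BP}. A compact version is due to \citet{Orabona}, and \citet{B26} studies the choice of distribution. \citet{KPL} use an improper mixture together with an extension of Ville's inequality.

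\subsubsection{Grids and stitching}
Alternatively, one chooses a geometric grid of times or tilts, divides the error probability among its points, and bounds the loss from rounding to the grid. This goes back to \citet{DR}. Short modern accounts are \citet{Koolen} and Theorem~1 of \citet{H21}. Both constructions apply to general classes of martingales, whereas we treat only the independent setting of \citet{BP}.

\subsubsection{Change of measure}
The ingredients of our argument are classical. Changing the measure at a first crossing is Wald's likelihood ratio identity \citep{Siegmund}. Summing first crossing probabilities against decreasing weights is the device of \citet{HR} and \citet{Chow}. The derivative in $\lambda$ is estimated as in the proof of the Cram\'er--Rao inequality, and our estimate of $\psi$ is a form of the sub-Poisson bound in Example~2 of \citet{H20}. The outcome, a pointwise term plus a term for the movement of a parameter, resembles the bound of \citet{Davies}. Its series is of the type that appears in the Kolmogorov--Erd\H{o}s test \citep{Erdos}. We have not found in the literature the step of letting the tilt move with time and telescoping the survival probabilities.

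\section{Theoretical results}\label{sec:results}

We begin with the special case that \citet{BP} state as their Theorem~1.

\begin{theorem}\label{thm:special}
Let $\alpha=0.2$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$,
\[
M_t\leq\sqrt{0.7\,t\Big(\log\log(0.2t)+\frac12\log\frac{10}{\delta}\Big)}
\qquad\text{for every }t\geq780\log(1/\delta).
\]
\end{theorem}

For the general version, given $k\in(0,1)$ and $\kappa>0$, we write
\[
r=\sqrt k,\qquad K=\log\frac{1+r}{1-r},\qquad c=\kappa\alpha(1-\alpha),\qquad
\kappa_*=\frac12+0.0234\,(1-2\alpha).
\]

\begin{theorem}\label{thm:general}
Let $\alpha,\delta\in(0,1/2]$, $k\in(0,1)$ and
\begin{equation}\label{eq:kappa}
\kappa\geq\max\Big\{\frac12,\ \frac{\kappa_*}{0.998+k}\Big\}.
\end{equation}
Define
\begin{equation}\label{eq:Gamma}
s=\Big\lceil\frac{e^4(1+r)^2}{c}\log\frac1\delta\Big\rceil,\qquad
\Gamma_t=\min\Bigg\{\sqrt{\frac{4ct}{1-k}\Big(2\log\log\frac{2ct}{1-r}+\log\frac{2}{\delta K}\Big)},\ \frac{2ct}{e^2}\Bigg\}.
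\end{equation}
Then $\PP(\exists t\geq s:\ M_t>\Gamma_t)\leq\delta$.
\end{theorem}

\subsection{Properties of the bound}\label{sec:properties}
Theorem~2 of \citet{BP} has the same starting time and threshold. (It also takes a maximum with $1$, which we do not need.) In place of \eqref{eq:kappa} it assumes
\[
\kappa\geq\kappa_0:=\frac{\frac12+\frac1{20e^8}-0.4\alpha+\max\{\frac1{6e^4}-0.1\alpha,0\}}{1-\alpha}.
\]

\begin{remark}
Since $\kappa_0\geq\frac12+\frac{0.1\alpha}{1-\alpha}$, the assumption $\kappa\geq\kappa_0$ implies \eqref{eq:kappa} in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha\geq0.15$, because then $\kappa_0>0.5176>\kappa_*/0.998$;
\item[(b)] $k\geq0.05$, because $0.5234/1.048<1/2$;
\item[(c)] $\kappa\geq0.525$, because $0.5234/0.998<0.525$.
\end{itemize}
In these cases Theorem~\ref{thm:general} contains the original statement. Case (a) includes the level $\alpha=0.22$ preferred in the case study of \citet{BP}. For larger $\alpha$ the new condition is weaker than the old one: at $\alpha=1/2$ it admits $\kappa=0.502$, while $\kappa_0>0.6$.
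\end{remark}

Outside these cases the original statement can fail, even at the single time $s$.

\begin{proposition}\label{prop:false}
Let $(\alpha,k)=(0.05,\,0.01)$ or $(0.13,\,0.0001)$, let $\kappa=\kappa_0$, and define $s$ and $\Gamma_t$ by \eqref{eq:Gamma}. For all sufficiently small $\delta$, we have $\Gamma_s>1$ and $\PP(M_s>\Gamma_s)>\delta$.
\end{proposition}

The cause lies in the proof of Lemma~3 of \citet{BP}. There a term $\lambda/6$ with $\lambda\leq e^{-2}$ is bounded by $1/(6e^4)$ instead of $1/(6e^2)$. The second example shows that $0.15$ in (a) cannot be lowered to $0.13$. Its value of $\kappa$ misses \eqref{eq:kappa} by less than one percent. We do not claim that \eqref{eq:kappa} is exactly necessary. The examples concern $\delta\to0$ and say nothing about the value $\delta=0.1$ used for the running data.

\subsection{Conclusion}
In the proof below, the threshold itself determines the tilt at each time. There is no distribution or grid to design, no error budget to allocate, and no mixture integral or rounding loss to estimate. The linear part of $\Gamma_t$ needs no separate event, since it is the period in which the tilt stays constant.

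\bigskip
\begin{center}{\large\bf Appendix}\end{center}

\section{Proofs of the theoretical results}

\subsection{Proof of Theorem~\ref{thm:general}}

\subsubsection{Outline of the proof}
Lemma~\ref{lem:cross} bounds the crossing probability of a general threshold by an initial term plus a series. It contains all of the probability in the proof. The theorem follows by inserting $\Gamma_t$.

Throughout we put $\beta=2-\kappa_*/\kappa$. Since $\kappa\geq1/2$, we have $\beta>0.95$.

\subsubsection{Statement and proof of Lemma~\ref{lem:cross}}

\begin{lemma}\label{lem:cross}
Let $\kappa\geq1/2$ and let $s$ be a positive integer. Suppose that $e^{-2}\geq\lambda_s\geq\lambda_{s+1}\geq\cdots>0$ and that $y_t=ct\lambda_t^2$ is non-decreasing. Then
\[
\PP(\exists t\geq s:\ M_t>2ct\lambda_t)\leq e^{-\beta y_s}
+0.38\sum_{\substack{t>s\\ \lambda_t<\lambda_{t-1}}}\sqrt{y_t}\,e^{-\beta y_t}\log\frac t{t-1}.
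\]
\end{lemma}

\begin{proof}
By convexity $1-\alpha+\alpha e^\lambda\geq e^{\alpha\lambda}$, so $\psi''(\lambda)\leq\alpha(1-\alpha)e^{(1-2\alpha)\lambda}$. Integrating the exponential series twice and using $\sum_{j\geq1}e^{-2j}/(j+2)!<0.0234$, we get for $0\leq\lambda\leq e^{-2}$
\begin{equation}\label{eq:psi}
\psi''(\lambda)\leq2.3\,c,\qquad
\psi(\lambda)\leq\kappa_*\alpha(1-\alpha)\lambda^2=(2-\beta)c\lambda^2 .
\end{equation}

\emph{Telescoping.} Let $\tau$ be the first $t\geq s$ with $M_t>2ct\lambda_t$, or $\infty$ if there is none. Put
\[
w_t=e^{-\beta y_t},\qquad G_t=\PP_{\lambda_t}(\tau>t),\qquad d_t=\PP_{\lambda_t}(\tau>t-1)-G_{t-1},
\]
with $w_{s-1}=w_s$ and $G_{s-1}=1$, so that $d_s=0$. On $\{\tau=t\}$ we have $\lambda_tM_t-t\psi(\lambda_t)\geq\beta y_t$ by \eqref{eq:psi}. Remark~\ref{rem:tilt}(a) and $w_t\leq w_{t-1}$ therefore give
\[
\PP(\tau=t)\leq w_t\,\PP_{\lambda_t}(\tau=t)=w_t(G_{t-1}-G_t+d_t)
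\leq w_{t-1}G_{t-1}-w_tG_t+w_t|d_t| .
\]
Summing over $t\geq s$,
\begin{equation}\label{eq:telescope}
\PP(\tau<\infty)\leq w_s+\sum_{t>s}w_t|d_t| .
\end{equation}

\emph{The error terms.} Let $t>s$. The event $B=\{\tau>t-1\}$ depends only on the first $t-1$ tests. By Remark~\ref{rem:tilt} and the Cauchy--Schwarz inequality,
\[
\Big|\frac{d}{d\lambda}\PP_\lambda(B)\Big|=\big|\operatorname{Cov}_\lambda(\mathbf 1_B,M_{t-1})\big|\leq\frac12\sqrt{(t-1)\psi''(\lambda)} .
\]
Hence \eqref{eq:psi} gives $|d_t|\leq0.76\sqrt{c(t-1)}\,(\lambda_{t-1}-\lambda_t)$, which vanishes if $\lambda_t=\lambda_{t-1}$. Finally, since $y_{t-1}\leq y_t$ and $1-u\leq\log(1/u)$,
\[
\sqrt{c(t-1)}\,(\lambda_{t-1}-\lambda_t)=\sqrt{y_{t-1}}-\sqrt{y_t}\sqrt{\frac{t-1}{t}}\leq\frac{\sqrt{y_t}}2\log\frac t{t-1}.
\]
Inserting these estimates into \eqref{eq:telescope} proves the lemma.
\end{proof}

\subsubsection{Proof of the theorem}
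Condition \eqref{eq:kappa} gives $\varepsilon:=\beta-(1-k)\geq0.002$. For $t\geq s$ set
\[
A_t=\log\frac{2ct}{1-r},\qquad \ell_t=\log\frac{2A_t^2}{\delta K},\qquad
y_t=\min\Big\{\frac{\ell_t}{1-k},\frac{ct}{e^4}\Big\},\qquad \lambda_t=\sqrt{\frac{y_t}{ct}} .
\]
Then $\Gamma_t=2ct\lambda_t$ and $\lambda_t\leq e^{-2}$. From $2\log(1/\delta)>1$ we get $A_t\geq K+4$, hence $A_t^2\geq16K$ and $\ell_t\geq\log(32/\delta)$. Regarding $t$ as real, we have $0<t\ell_t'=2/A_t<\ell_t$. Thus $y_t$ increases and $\lambda_t$ does not, so Lemma~\ref{lem:cross} applies.

Since $\beta\geq1-k$, the initial term in the lemma satisfies
\[
e^{-\beta y_s}\leq\max\{\delta^{\beta(1+r)^2},e^{-\ell_s}\}\leq\delta U,
\qquad U:=\max\Big\{\delta^{\beta(1+r)^2-1},\frac1{32}\Big\}.
\]
In each term of the series $\lambda_t<e^{-2}$, so $(1-k)y_t=\ell_t$ and
\[
\sqrt{y_t}\,e^{-\beta y_t}=\sqrt{y_t}\,e^{-\varepsilon y_t}e^{-\ell_t}\leq\frac1{\sqrt{2e\varepsilon}}\cdot\frac{\delta K}{2A_t^2}.
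\]
Moreover, $\log\frac t{t-1}=A_t-A_{t-1}$. Using $K\leq2r/(1-r)$, we find
\[
K\sum_{t>s}\frac{A_t-A_{t-1}}{A_t^2}\leq\frac K{A_s}\leq\frac K{K+4}\leq\frac r{2-r}.
\]
The crossing probability is therefore at most $\delta(U+V)$, where
\[
V:=\frac{0.082}{\sqrt\varepsilon}\cdot\frac r{2-r}.
\]
It remains to check that $U+V\leq1$. Recall that $\delta\leq1/2$.
\begin{itemize}
\item If $r\leq1/4$, then $\beta(1+r)^2\geq(1-r^2)(1+r)^2\geq1+1.85r$. Hence $U\leq2^{-1.85r}\leq1-1.09r$, where by convexity the last inequality need only be checked at $r=0$ and $r=1/4$. From $\varepsilon\geq0.002$ we get $V\leq1.05r$.
\item If $r>1/4$, then $\beta>0.95$ gives $\beta(1+r)^2>1.48$ and $\varepsilon>r^2-0.05>r^2/5$. Hence $U\leq2^{-0.48}<0.72$ and $V\leq0.082\sqrt5<0.19$. \hfill$\Box$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:special}}
Apply Theorem~\ref{thm:general} with $\alpha=0.2$, $k=0.01$ and $\kappa=17/32>0.525$. Then $r=0.1$, $c=0.085$ and $K=\log(11/9)>0.2$. The claim follows from
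\[
\frac{e^4(1+r)^2}{c}<780,\qquad \frac{8c}{1-k}<0.7,\qquad \frac{2c}{1-r}<0.2,\qquad \frac2K<10 .
\]
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:false}}
Let $\delta\to0$ with the other parameters fixed. Then $s\sim e^4(1+r)^2c^{-1}\log(1/\delta)$ and $\ell_s\sim\log(1/\delta)$. In both examples $(1+r)\sqrt{1-k}>1$. So at time $s$ the square root is eventually the smaller term in \eqref{eq:Gamma}, and
\[
\frac{\Gamma_s}s\longrightarrow z:=\frac{2c}{e^2(1+r)\sqrt{1-k}} .
\]
In particular $\Gamma_s\to\infty$. Write $D(p)=p\log\frac p\alpha+(1-p)\log\frac{1-p}{1-\alpha}$. We use the standard binomial estimate \citep[Theorem~11.1.4]{CT}
\[
\PP(M_s+\alpha s=m)\geq\frac{e^{-sD(m/s)}}{s+1},\qquad m=0,\ldots,s .
\]
With $m=\lfloor\alpha s+\Gamma_s\rfloor+1$ it yields
\[
\PP(M_s>\Gamma_s)\geq\delta^{\theta+o(1)},\qquad \theta=\frac{e^4(1+r)^2}{c}\,D(\alpha+z).
\]
For $\kappa=\kappa_0$ these expressions take the following rounded values.
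\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\alpha$ & $k$ & $c$ & $z$ & $D(\alpha+z)$ & $\theta$\\
\hline
$0.05$ & $0.01$ & $0.024001$ & $0.0059355$ & $0.0003577$ & $0.985$\\
$0.13$ & $0.0001$ & $0.058242$ & $0.0156091$ & $0.0010426$ & $0.997$\\
\hline
\end{tabular}
\end{center}
In both cases $\theta<1$, so $\PP(M_s>\Gamma_s)/\delta\to\infty$. \hfill$\Box$

\end{document}
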